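\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}

\title{A Bode-Type Limit on the Incremental Passivity of Symbolic Implementations of Linear SISO Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Ozay and Gupta showed that a symbolic implementation inherits the passivity indices of a sampled controller, up to a small loss and a constant offset in the dissipation inequality. We study the cost of removing the offset when the inequality must hold between any two trajectories. For a linear single-input single-output (SISO) controller with bounded inputs, whose sampled model is stable and strictly positive real, we determine exactly which incremental passivity indices are compatible with arbitrarily accurate implementation. They are described by the sign of a Bode-type integral, and the loss does not shrink with the quantization step. The bound holds for all sufficiently accurate deterministic machines with countably many states and outputs. It is attained by countable machines with small uniform error, and by finite machines with small mean-square error. For machines that are both finite and uniformly accurate, we give a construction that leaves a gap.
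\end{abstract}

\section{Introduction}

A controller designed over the real numbers is eventually run on a machine with discrete states and outputs. How much of its passivity can such a machine keep? Xu, Ozay and Gupta \cite{XOG15} answered this for an approximately bisimilar model on uniform grids. As the grids are refined, their passivity indices tend to those they obtain for the sampled controller. The price is a constant offset $\alpha>0$, which lets the implementation generate some energy at every step. We ask whether a better implementation could dispense with the offset.

If energy is measured only from the origin, there is a classical remedy: wave digital filters avoid generating energy by rounding toward zero \cite{Fettweis}. This favors a single operating point. A linear controller, by contrast, satisfies its passivity inequality for the difference of any two trajectories. This incremental form is the one used in regulation and synchronization \cite{PM,SCF}, and it is the form that we consider. Our lower bounds do not apply to the non-incremental inequality.

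Let the sampled controller be linear, SISO, stable and strictly positive real, with transfer function $G$. When the input index is $\nu=0$, the sampled controller has every output index $\rho\in[0,\min_\theta\re G(e^{j\theta})^{-1}]$. We prove that it has arbitrarily accurate symbolic implementations with incremental indices $(0,\rho)$ and no offset if and only if $\rho\le0$ and
\begin{equation}\label{intro}
\int_{-\pi}^{\pi}\log\big(\re G(e^{j\theta})^{-1}-\rho\big)\,d\theta\ \ge\ \int_{-\pi}^{\pi}\log\big|G(e^{j\theta})^{-1}\big|\,d\theta .
\end{equation}
Theorem~\ref{main} gives the corresponding condition for every pair $(\nu,\rho)$. Inputs are bounded, and the implementations are either countable and uniformly accurate, or finite and accurate in mean square. Unless $G$ is constant, \eqref{intro} turns the excess of passivity into a shortage that no increase in precision removes. Where the integral condition fails, an accurate implementation with output spacing $\mu$ needs an offset of order $\mu^2$. Uniform grids attain this order, so there the model of \cite{XOG15} is optimal up to a constant factor.

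Passivity degradation under sampling and under model approximation is studied in \cite{Oishi,Xia}. The closest works are \cite{XOG15}, its journal version \cite{XOG20}, and the extension to QSR dissipativity in \cite{Agarwal}. They cover nonlinear systems and give sufficient conditions, with an offset, for particular quantization schemes. Forced responses of digital filters with overflow nonlinearities are treated in \cite{Claasen}. Examples in \cite{SCF} show that simple combinations of passive dynamics and monotone nonlinearities fail to be incrementally passive. A waterbed formula for $\re G^{-1}$, without quantization, appears in \cite{Peng}. A precursor of our case $\nu=\rho=0$ is the theorem of Saks and Yu \cite{SY} that a monotone map with convex domain and finite range is cyclically monotone. We know of no earlier characterization of the indices attainable over all implementations.

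The lower bound closes the loop with a fictitious noncausal plant and compares volumes. It is related in spirit to entropy proofs of Bode's integral \cite{ZI,MD}. The construction uses two familiar devices, filters placed around a quantizer \cite{ZF} and a geometrically shrinking step \cite{BL}. The point is that a Wiener--Hopf factorization of the worst fictitious loop supplies filters that meet the bound.

\emph{Notation:} Signals vanish at negative times unless stated otherwise. $\|v\|$ is the $\ell_2$ norm and $\|v\|_N^2=\sum_{k=0}^{N-1}v[k]^2$. A filter $F=\sum_{n\in\Z}f_nz^{-n}$ has real coefficients with $\|F\|_1:=\sum|f_n|<\infty$ and acts by convolution. It is causal if $f_n=0$ for $n<0$. We write $F_N$ for the matrix $(f_{k-l})_{0\le k,l<N}$. For functions on the unit circle, $\M[\cdot]$ is the mean, $\min$ the minimum and $\|\cdot\|_\infty$ the supremum norm. Sequences in $\ell_2$ are identified with their $z$-transforms. $Q_\mu$ rounds to the nearest point of $\mu\Z$, with ties rounded up.

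\section{Preliminaries}

\subsection{Sampled Controllers and Symbolic Implementations}

As in \cite{XOG15}, $T_\tau(\Sigma)$ denotes a controller $\Sigma$ placed between a zero-order hold and a sampler of period $\tau$. It starts at rest, and its inputs take values in $U=[-1,1]$.

\begin{ass}\label{spr}
$T_\tau(\Sigma)$ is a finite-dimensional linear SISO system with a Schur state matrix. Its transfer function $G=\sum_{n\ge0}g_nz^{-n}$ satisfies $\re G>0$ on the unit circle.
\end{ass}

By the minimum principle, $\re G>0$ on $|z|\ge1$, including infinity. Hence $H:=1/G=\sum_{n\ge0}h_nz^{-n}$ is a causal filter with $\re H>0$, and $\M[\log|G|]=\log g_0=-\log h_0$.

\begin{dfn}
A \emph{symbolic implementation} is a system
\[
\hat x[k+1]=\hat f(\hat x[k],u[k]),\qquad \hat y[k]=\hat h(\hat x[k],u[k]),\qquad u[k]\in U,
\]
with a fixed initial state, a countable state set $\hat X$, a countable output set $\hat Y\subset\R$, and maps that are Borel in $u$. It is \emph{finite} if $\hat X$ and $\hat Y$ are finite. It is \emph{$\mu$-separated} if distinct points of $\hat Y$ are at least $\mu$ apart. It has \emph{uniform error} $\epsilon$ if $|\hat y[k]-(Gu)[k]|\le\epsilon$ for all $u$ and $k$. It has \emph{mean-square error} $\epsilon$ if $\|\hat y-Gu\|_N\le\epsilon\sqrt N$ for all $u$ and $N$.
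\end{dfn}

The input quantizer is part of the implementation. Uniform error $\epsilon$ implies mean-square error $\epsilon$.

The model $T_{\tau\mu\eta}(\Sigma)$ of \cite{XOG15} has input and output grids of step $\mu$ and a state grid of step $\eta$. We always take it with its input quantizer and a fixed rule for ties. Under Assumption~\ref{spr}, its reachable part is a finite, $\mu$-separated implementation with uniform error $O(\mu+\eta)$.

\subsection{Incremental Passivity and Offsets}

Let $w(u,y)=uy-\nu u^2-\rho y^2$. The factor $\tau$ in \cite{XOG15} is absorbed into the storage and the offset. For two trajectories, write $\Delta u=u-u'$ and $\Delta\hat y=\hat y-\hat y'$.

\begin{dfn}
An implementation has \emph{incremental indices $(\nu,\rho)$ with offset $\alpha\ge0$} if, for some $\beta\ge0$,
\begin{equation}\label{inc}
\sum_{k=0}^{N-1}w(\Delta u[k],\Delta\hat y[k])\ge-\alpha N-\beta
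\end{equation}
for all $u,u'$ and $N$. It has \emph{exact} incremental indices $(\nu,\rho)$ if \eqref{inc} holds with $\alpha=\beta=0$.
\end{dfn}

Any storage function $V(\hat x,\hat x')\ge0$ for the supply $w+\alpha$ gives \eqref{inc} with $\beta=V(\hat x[0],\hat x[0])$. Our lower bounds therefore do not depend on the form of the storage.

\subsection{Problem Setup}\label{setup}

With an offset, accuracy alone preserves the indices. Suppose that $\sum_{k<N}w(u,Gu)\ge\gamma\|u\|_N^2$ for some $\gamma>0$ and all $u,N$. For $\nu,\rho\le0$ this holds with $\gamma=\min\re G$. Mean-square error $\epsilon$ gives $\Delta\hat y=G\Delta u+d$ with $\|d\|_N\le2\epsilon\sqrt N$. With $C=1+2|\rho|\|G\|_\infty$, the sum in \eqref{inc} is then at least
\begin{equation}\label{upper}
\gamma\|\Delta u\|_N^2-C\|\Delta u\|_N\|d\|_N-|\rho|\|d\|_N^2\ \ge\ -(C^2/\gamma+4|\rho|)\,\epsilon^2N .
\end{equation}
Thus an offset $O(\epsilon^2)$ suffices. The problem is to find the pairs $(\nu,\rho)$ that remain available, at every accuracy, as exact indices.

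\section{Exact Degradation of the Incremental Indices}

For $\nu,\rho\le0$ with $4\nu\rho<1$, and for $\re g>0$, put $\kappa=\sqrt{1-4\nu\rho}$ and
\begin{equation}\label{J}
\sigma(g)=\frac{2(\re g-\nu-\rho|g|^2)}{|g-2\nu|+\kappa|g|},\qquad
J(\nu,\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\sigma\big(G(e^{j\theta})\big)\,d\theta .
\end{equation}
Then $\sigma>0$ and $J$ is continuous. The main result is the following.

\begin{thm}\label{main}
Under Assumption~\ref{spr}, the following are equivalent for $(\nu,\rho)\in\R^2$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, some symbolic implementation has uniform error $\epsilon$ and exact incremental indices $(\nu,\rho)$.
\item[(ii)] For every $\epsilon>0$, some finite implementation has mean-square error $\epsilon$ and exact incremental indices $(\nu,\rho)$.
\item[(iii)] $\nu\le0$, $\rho\le0$, and either $4\nu\rho\ge1$ or $J(\nu,\rho)\ge0$.
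\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Necessity of the integral condition is a consequence of a quantitative bound.

\begin{thm}\label{lower}
Let Assumption~\ref{spr} hold, and let $\nu,\rho\le0$, $4\nu\rho<1$ and $J(\nu,\rho)<0$. There are $\epsilon_0,c_0>0$, depending only on $G,\nu,\rho$, such that every symbolic implementation with mean-square error $\epsilon_0$ has the following properties.
\begin{enumerate}
\item[(i)] It does not have exact incremental indices $(\nu,\rho)$.
\item[(ii)] If it is $\mu$-separated and has these indices with offset $\alpha$, then $\alpha\ge c_0\mu^2$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

By \eqref{upper}, $T_{\tau\mu\eta}(\Sigma)$ with $\eta\le\mu$ has offset $O(\mu^2)$, so the order in (ii) is sharp. Additional states cannot improve it.

\begin{rem}
Lemma~\ref{point} below shows that
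\begin{equation}\label{minp}
\sigma(g)=\min_{p\in\mathcal D}|1+pg|,\qquad \mathcal D=\{p\in\mathbb C:\ \re p+\rho+\nu|p|^2\ge0\}.
\end{equation}
The set $\mathcal D$ consists of the plant frequency responses whose excess of passivity covers the shortage $(\nu,\rho)$. Hence $-J$ is a Bode sensitivity integral in which the worst plant is chosen separately at each frequency, without regard to causality.
\end{rem}

\begin{cor}\label{cor0}
Under Assumption~\ref{spr}, the pair $(0,\rho)$ satisfies the conditions of Theorem~\ref{main} if and only if $\rho\le\rho^*$, where $\rho^*$ is the unique nonpositive root of
\[
\M[\log(\re H-\rho^*)]=\log h_0 .
\]
If $G$ is not constant, then no pair with $\rho\ge0$ satisfies them. In particular $\rho^*<0$.
\end{cor}
\begin{proof}
Let $\rho=0$ and $\nu\le0$. Since $|g-2\nu|+|g|\ge2(\re g-\nu)$, we have $\sigma(g)\le1$, with equality only for real $g$. If $G$ is real on the whole circle, it is constant. So $J(\nu,0)\le0$, strictly for nonconstant $G$. For $\nu=0$ we have $\sigma(G)=|G|(\re H-\rho)$. Thus $J(0,\rho)=\M[\log(\re H-\rho)]-\log h_0$, which increases strictly to infinity as $\rho$ decreases.
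\end{proof}

The obstruction passes to nonlinear controllers.

\begin{cor}
Let a sampled SISO controller be $C^1$ near an equilibrium $(\bar x,\bar u,\bar y)$, with a linearization $G$ that satisfies Assumption~\ref{spr}. Start it at $\bar x$, with inputs in a fixed interval around $\bar u$. If it has symbolic implementations with arbitrarily small uniform error and exact incremental indices $(\nu,\rho)$, then Theorem~\ref{main}(iii) holds for $G$.
\end{cor}
\begin{proof}
For inputs within a small distance $s$ of $\bar u$, Schur stability keeps the state within $O(s)$ of $\bar x$. The output is therefore $\bar y+G(u-\bar u)+o(s)$, uniformly in time and in the input. Take an implementation with uniform error $s^2$ and use the variables $(u-\bar u)/s$ and $(\hat y-\bar y)/s$. This preserves the indices and gives an implementation of $G$ with uniform error $o(1)$ as $s\to0$.
\end{proof}

The machine built for Theorem~\ref{main}(i) refines its grid at every step. The one built for (ii) restarts periodically, which causes brief errors that are not small. We do not know whether finiteness and uniform accuracy can be combined throughout the region (iii). For $\nu=0$ they can be combined if the geometric mean in Corollary~\ref{cor0} is replaced by the harmonic mean.

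\begin{prp}\label{harm}
Let Assumption~\ref{spr} hold, and let $\rho<0$ satisfy $h_0\,\M[(\re H-\rho)^{-1}]<1$. For every $\epsilon>0$, some finite implementation has uniform error $\epsilon$ and exact incremental indices $(0,\rho)$.
\end{prp}
\begin{proof}See Appendix~\ref{app:harm}.\end{proof}

\section{Consequences for the Closed-loop System}

Connect an implementation to a discrete-time plant with input $u_1$ and output $y_1$ by
\begin{equation}\label{loop}
u_1=r_1-\hat y,\qquad u=r_2+y_1,
\end{equation}
where $r_1,r_2$ are external inputs. A \emph{solution} satisfies \eqref{loop} and $u[k]\in U$ for all $k\ge0$. Let $\mathcal P(\nu_1,\rho_1)$ be the class of plants, possibly time-varying, such that for any two trajectories the sums
\[
\sum_{k<N}\big(\Delta u_1\Delta y_1-\nu_1\Delta u_1^2-\rho_1\Delta y_1^2\big)
\]
are bounded below uniformly in $N$. The sign of $J$ decides whether a finite controller can make the control signal forget the initial state of every such plant.

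\begin{thm}\label{closed}
Let Assumption~\ref{spr} hold, and let $\nu_1>0$, $\rho_1\ge0$ and $4\nu_1\rho_1<1$.
\begin{enumerate}
\item[(i)] Suppose $J(-\rho_1,-\nu_1)>0$. For every $\epsilon>0$ there is a finite implementation with mean-square error $\epsilon$ such that, for every plant in $\mathcal P(\nu_1,\rho_1)$, any two solutions with the same external inputs satisfy $\hat y[k]=\hat y'[k]$ for all large $k$.
\item[(ii)] Suppose $J(-\rho_1,-\nu_1)<0$, and take $\epsilon_0$ from Theorem~\ref{lower}. For every finite implementation with mean-square error $\epsilon_0$, there are a first-order linear time-varying plant in $\mathcal P(\nu_1,\rho_1)$ and eventually periodic external inputs that admit two solutions with $\hat y[k]\ne\hat y'[k]$ infinitely often. The plant state is zero in one solution and unbounded in the other.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:closed}.\end{proof}

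\begin{rem}
Plant and controller both have feedthrough, and the controller is discontinuous. Hence \eqref{loop} need not have a solution for every external input. Part (i) concerns the solutions that exist. In part (ii) the solutions are constructed.
\end{rem}

\section{Example}

Take $\Sigma:\ \dot x=-x+u,\ y=x+u$ with $\tau=\log2$, and fix $\nu=0$. Then $x[k+1]=(x[k]+u[k])/2$ and $H=1-z^{-1}/2$. The sampled controller has $\rho=\min\re H=1/2$. On the unit circle,
\[
\re H+\tfrac1{16}=\big|1-\tfrac14z^{-1}\big|^2,
\]
whose logarithm has mean zero. Hence $\rho^*=-1/16$. Also $\M[(\re H-\rho)^{-1}]=((1-\rho)^2-1/4)^{-1/2}$, so Proposition~\ref{harm} applies when $\rho<1-\sqrt5/2$.

Now consider $T_{\tau\mu\mu}(\Sigma)$ with $\mu\le1/2$, and let $\hat u$ be the quantized input. Fix $\hat u[1]=0$. Then $\hat y[0]=\hat u[0]$, and $\hat y[1]$ rises from $0$ to $\mu$ as $\hat u[0]$ runs through $0,\mu,2\mu$. Across one of the two thresholds we therefore have $\Delta\hat y[0]=\Delta\hat y[1]=\mu$ with $\Delta u[0]$ arbitrarily small. Within the cell $\hat u[1]=0$, let $\Delta u[1]$ tend to $-\mu$. The sum in \eqref{inc} with $N=2$ tends to $-(1+2\rho)\mu^2$, so exact indices require $\rho\le-1/2$. The table collects these results.

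\begin{center}
\begin{tabular}{ll}
\hline
System & Exact incremental index at $\nu=0$\\
\hline
Sampled controller & best value $\rho=1/2$\\
Implementations in Theorem~\ref{main}(i) or (ii) & best value $\rho=-1/16$\\
Finite and uniformly accurate & every $\rho<1-\sqrt5/2\approx-0.118$ is attained\\
Uniform-grid model $T_{\tau\mu\mu}(\Sigma)$ & $\rho\le-1/2$ is necessary\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

For stable, strictly positive real, linear SISO sampled controllers, we found the exact region of incremental indices that arbitrarily accurate symbolic implementations can have without an offset. Where the integral $J$ is negative, the offset is unavoidable, and uniform grids give its optimal order in the output spacing. Two questions remain open: the exact region for implementations that are both finite and uniformly accurate, and the region for multivariable controllers.

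\appendices

\section{A Pointwise Identity}

In the appendices, $a=-\nu$ and $b=-\rho$. Let $a,b\ge0$, $4ab<1$ and $\re g>0$. Write $\sigma=\sigma(g)$ and
\[
W=\re g+a+b|g|^2,\qquad c=g+2a,\qquad \Theta=\sigma c/|c| .
\]
For complex $q,d$, the supply of the input $q+d$ and the output $gq$ is
\[
\Phi(q,d):=\re\big(\overline{(q+d)}\,gq\big)+a|q+d|^2+b|gq|^2=W|q|^2+\re(c\,q\bar d)+a|d|^2 .
\]

\begin{lem}\label{point}
We have
\begin{equation}\label{id}
\Phi(q,d)=a|d+\Theta q|^2+\kappa\sigma|g|\Big(|q|^2+\re\big(q\,\overline{d/\Theta}\big)\Big).
\end{equation}
Moreover, \eqref{minp} holds. The minimum is attained at $p=(\Theta-1)/g$, which satisfies $\re p=b+a|p|^2$.
\end{lem}
\begin{proof}
Since $|c|^2-\kappa^2|g|^2=4aW$, the definition of $\sigma$ gives
\[
|c|=2a\sigma+\kappa|g|,\qquad W=a\sigma^2+\kappa\sigma|g| .
\]
Comparing coefficients proves \eqref{id}. Now take $q=1$ and $d=-(1+pg)$, so that $\Phi=|g|^2(a|p|^2-\re p+b)$. If $p\in\mathcal D$, then $\Phi\le0$, and \eqref{id} gives $1+\re(d/\Theta)\le0$. Hence $|1+pg|\ge|\Theta|=\sigma$. If $1+pg=\Theta$, then \eqref{id} gives $\Phi=0$.
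\end{proof}

Below, these quantities are evaluated at $g=G(z)$ on the unit circle. Then $\Theta$ is smooth, $\Theta(\bar z)=\overline{\Theta(z)}$ and $\re\Theta>0$. Its principal logarithm is therefore a filter, with constant coefficient $J$.

\section{Proof of Theorem \ref{lower}}\label{app:lower}

Choose $\delta>0$ with $4a(b+\delta)<1$ and $J':=J(\nu,\rho-\delta)<0$. Lemma~\ref{point}, applied with $b+\delta$ in place of $b$, gives a filter $P$, in general noncausal, with
\begin{equation}\label{P}
\re P=b+\delta+a|P|^2,\qquad \M[\log|1+PG|]=J' .
\end{equation}
Fix an implementation with mean-square error $\epsilon>0$ that satisfies \eqref{inc}, and fix $N$. The cube $U^N$ is partitioned into countably many nonempty Borel cells $C_y=\{u:\hat y(u)=y\}$, indexed by the output sequences $y$ that occur. The translates $C_y+P_Ny$ have total volume $2^N$. We bound their overlap and the volume of their union.

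\textbf{Bounding the overlap:}
Suppose that $u+P_Ny=u'+P_Ny'$ with $u\in C_y$ and $u'\in C_{y'}$. Put $v=y-y'$, extended by zero, so that $\Delta u=-P_Nv$. By \eqref{P} and $\|P_Nv\|\le\|Pv\|$,
\[
\sum_{k<N}w(\Delta u,v)\le\M\big[(-\re P+a|P|^2+b)|v|^2\big]=-\delta\|v\|^2 .
\]
Thus $\delta\|v\|^2\le\alpha N+\beta$. For exact indices $v=0$, so the translates are disjoint.

For a $\mu$-separated implementation, put $s_N=(\alpha+\beta/N)/(\delta\mu^2)$. Nonzero entries of $v$ have modulus at least $\mu$, so $\sum_k|v[k]|/\mu\le s_NN$. For fixed $y$ and any $t>0$, the number of possible $y'$ is at most
\[
e^{ts_NN}\prod_{k<N}\sum_{\zeta\in\hat Y}e^{-t|\zeta-y[k]|/\mu}\le e^{ts_NN}\Big(1+\frac2{e^t-1}\Big)^N\le e^{(ts_N+2/t)N}.
\]
Taking the infimum over $t$, no point lies in more than $\exp(2N\sqrt{2s_N})$ translates.

\textbf{Bounding the union:}
Let $F=H+P$ and $S_N=I+P_NG_N$. Causality gives $H_NG_N=I$, so $S_N=F_NG_N$. Since $\re F\ge\min\re H>0$, we have $\|S_N^{-1}\|\le\|H\|_\infty/\min\re H$. For $u\in C_y$,
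\[
u+P_Ny=S_N\big(u+S_N^{-1}P_N(y-G_Nu)\big).
\]
The union is therefore contained in $S_NE$, where $E$ is the set of points within Euclidean distance $C\epsilon\sqrt N$ of $U^N$, and $C=\|P\|_\infty\|H\|_\infty/\min\re H$. Every $x\in E$ satisfies $\sum_k\operatorname{dist}(x_k,U)\le C\epsilon N$. With $t=(C\epsilon)^{-1/2}$,
\[
\operatorname{vol}E\le e^{tC\epsilon N}\Big(\int_\R e^{-t\operatorname{dist}(x,U)}dx\Big)^N=e^{tC\epsilon N}(2+2/t)^N\le2^Ne^{2N\sqrt{C\epsilon}} .
\]

\textbf{The determinant:}
We need Szeg\H{o}'s limit formula for $F$ and recall the short proof. Since $\re F>0$, the function $\varphi=1-F/s$ has $\|\varphi\|_\infty<1$ for large $s$. Hence
\[
\frac1N\log|\det F_N|=\log s-\sum_{n\ge1}\frac{\operatorname{tr}(\varphi_N)^n}{nN}.
\]
For each $n$, $N^{-1}\operatorname{tr}(\varphi_N)^n\to\M[\varphi^n]$. For a trigonometric polynomial, all but a bounded number of diagonal entries equal this mean, and the general case follows by uniform approximation. The terms of the series are dominated by $\|\varphi\|_\infty^n$, so the right side tends to $\M[\log|F|]$. Since $\det G_N=g_0^N$,
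\[
\frac1N\log|\det S_N|\to\M[\log|F|]+\M[\log|G|]=J' .
\]

\textbf{Conclusion:}
The total volume $2^N$ is at most the maximal overlap times $|\det S_N|\operatorname{vol}E$. Let $\epsilon=\epsilon_0:=J'^2/(16C)$, take logarithms, divide by $N$ and let $N\to\infty$. For exact indices this gives $0\le J'+2\sqrt{C\epsilon_0}=J'/2$, a contradiction. In the separated case it gives
\[
0\le J'/2+2\sqrt{2\alpha/(\delta\mu^2)},
\]
which is (ii) with $c_0=\delta J'^2/32$. \hfill$\Box$

\section{Proof of Theorem \ref{main}}\label{app:main}

\textbf{Necessity:}
Assume (i) or (ii), and use \eqref{inc} with $N=1$. Since $\hat Y$ is countable, two different values of $u[0]$ give the same output. This forces $\nu\le0$. If $\rho>0$, then
\[
\rho\,\Delta\hat y[0]^2\le|\Delta u[0]||\Delta\hat y[0]|+|\nu|\Delta u[0]^2,
\]
so $\hat y[0]$ is continuous in $u[0]$. Having countable range, it is constant, which is impossible when $\epsilon<g_0$. Hence $\rho\le0$, and Theorem~\ref{lower}(i) gives the rest of (iii).

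For sufficiency, we first treat the case $4ab<1$ and $J>0$.

\textbf{Factorization:}
Write $\log\Theta=\sum t_nz^{-n}$ and define
\[
A_+=\exp\sum_{n\ge1}t_nz^{-n},\qquad A_-=\exp\Big(-\sum_{n\le-1}t_nz^{-n}\Big),\qquad m=\frac{|A_+|^2}{\sigma|G|}.
\]
The filter $A_+$ is causal, $A_-$ is anticausal, both have constant coefficient $1$, and $\Theta=e^JA_+/A_-$. Multiplying \eqref{id} by $m$ gives, for real $q,d\in\ell_2(\Z)$,
\begin{equation}\label{weighted}
\M[m\Phi(q,d)]=a\,\M\big[m|d+\Theta q|^2\big]+\kappa\Big(\|A_+q\|^2+e^{-J}\langle A_+q,A_-d\rangle\Big).
\end{equation}
Choose $\delta\in(0,1)$ with $\chi:=e^{-J}(1+\delta+\delta\|A_-\|_\infty)<1$. Consider pairs $(q,d)$ such that, for some $k$,
\begin{equation}\label{pattern}
q[l]=0\ \ (l<k),\qquad |d[k]|\le(1+\delta)|q[k]|,\qquad \sum_{l>k}d[l]^2\le\delta^2q[k]^2 .
\end{equation}
There is no restriction on $d[l]$ for $l<k$.

The sequence $A_+q$ vanishes before time $k$ and equals $q[k]$ at time $k$. In particular $|q[k]|\le\|A_+q\|$. Split $d=d_{\le k}+d_{>k}$. The sequence $A_-d_{\le k}$ vanishes after time $k$ and equals $d[k]$ at time $k$. Therefore
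\[
|\langle A_+q,A_-d\rangle|\le|q[k]d[k]|+\|A_-\|_\infty\|d_{>k}\|\,\|A_+q\|\le e^J\chi\|A_+q\|^2,
\]
and \eqref{weighted} yields
\begin{equation}\label{coercive}
\M[m\Phi(q,d)]\ge a(\min m)\|d+\Theta q\|^2+\kappa(1-\chi)(\min|A_+|^2)\|q\|^2 .
\end{equation}

\textbf{The prefilter:}
We claim that there is a filter $L=\sum_{i=0}^nl_iz^{-i}$, whose inverse is a causal filter, such that
\begin{equation}\label{Lpos}
\M\big[|L|^{-2}\Phi(q,d)\big]\ge0\quad\text{whenever \eqref{pattern} holds.}
\end{equation}

If $a=0$, then $\sigma|G|=W$ and $\Theta=W/\bar G$. Since $\log G$ is causal, the $t_n$ with $n\ge1$ are the coefficients of $\log W$. Hence $|A_+|^2=We^{-\M[\log W]}$, so $m$ is constant and $L=1$ works.

If $a>0$, then $\|d\|\le\|d+\Theta q\|+\|\Theta\|_\infty\|q\|$ shows that the right side of \eqref{coercive} is at least $c_1(\|q\|^2+\|d\|^2)$, for a constant $c_1>0$. Also $|\Phi|\le c_2(|q|^2+|d|^2)$ pointwise, for a constant $c_2$. It thus suffices to have $\||L|^{-2}-m\|_\infty\le c_1/c_2$. Approximate the positive, even, continuous function $1/m$ uniformly by a positive cosine polynomial. By the Fej\'er--Riesz theorem, that polynomial equals $|L|^2$ for a real polynomial $L$ in $z^{-1}$ with no zeros in $|z^{-1}|\le1$. This proves the claim.

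\textbf{The implementation:}
Choose $\lambda\in(0,1)$ with $2\lambda/\sqrt{1-\lambda^2}\le\delta$, and then $\delta'>0$ with $\delta'\sum_i|l_i|\lambda^{-i}\le\delta$. For $\mu>0$, put $\mu_k=\mu\lambda^k$ and $K=G/L$, and define
\begin{equation}\label{machine}
\hat u[k]=Q_{\delta'\mu_k}(u[k]),\qquad \hat q[k]=Q_{\mu_k}\big((L\hat u)[k]\big),\qquad \hat y=K\hat q .
\end{equation}
Take the list $(\hat u[0],\dots,\hat u[k-1])$ as the state. At each time, finitely many states and outputs are possible, so this is a symbolic implementation. The signal $\hat d=Lu-\hat q$ satisfies
\begin{equation}\label{dbound}
|\hat d[k]|\le(1+\delta)\mu_k/2,\qquad \hat y=Gu-K\hat d .
\end{equation}
The uniform error is thus at most $\|K\|_1\mu$, which can be made arbitrarily small.

\textbf{Verification of \eqref{inc}:}
Fix two inputs and a horizon $N$. Let $u,y,q,d$ denote the differences of $u,\hat y,\hat q,\hat d$ on $[0,N)$. If $q=0$ there, then $y=0$ and the sum equals $a\|u\|_N^2\ge0$. Otherwise let $k$ be the first time with $q[k]\ne0$. Then $|q[k]|\ge\mu_k$.

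We extend the differences to $\ell_2$ signals without changing the total supply. The number $p_0=2b/(1+\kappa)\ge0$ satisfies $ap_0^2-p_0+b=0$, so $w(-p_0y,y)=0$. Put $v=u+p_0y$ on $[0,N)$, and extend $v$ and $d$ by zero. For all times, define
\[
y=(1+p_0G)^{-1}(Gv-Kd),\qquad u=v-p_0y,\qquad q=Lu-d .
\]
Since $\re(1+p_0G)\ge1$ on $|z|\ge1$, all the filters here are causal. The new signals are thus in $\ell_2$, and by \eqref{dbound} they agree with the old ones on $[0,N)$. From time $N$ on, $u=-p_0y$ and the supply is zero. The extension is only a device for the estimate and need not come from trajectories of \eqref{machine}.

The extended signals satisfy $u=(q+d)/L$ and $y=Gq/L$. Parseval's identity gives
\[
\sum_{l<N}w(u[l],y[l])=\M\big[|L|^{-2}\Phi(q,d)\big].
\]
By \eqref{dbound}, $|d[k]|\le(1+\delta)\mu_k$ and $\|d_{>k}\|\le2\mu_k\lambda/\sqrt{1-\lambda^2}\le\delta\mu_k$. Hence \eqref{pattern} holds, and the sum is nonnegative by \eqref{Lpos}. This proves (i).

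\textbf{A finite implementation:}
Take \eqref{machine} with uniform error $\epsilon/2$, and return it to its initial state after every $\ell$ steps. The result is finite. The sum in \eqref{inc} splits into complete blocks and at most one incomplete block, each of which is nonnegative.

At position $i\ge0$ in any block after the first, forgetting the earlier inputs adds an error of at most $\sum_{n>i}|g_n|$. There are at most $N/\ell$ restarts before time $N$. Therefore
\[
\|\hat y-Gu\|_N\le\frac\epsilon2\sqrt N+\sqrt{\frac N\ell}\,\bigg(\sum_{i\ge0}\Big(\sum_{n>i}|g_n|\Big)^2\bigg)^{1/2}.
\]
The last sum is finite because $g_n$ decays exponentially. A large $\ell$ gives (ii).

\textbf{The remaining cases:}
If $4ab\ge1$, then $w\ge0$ pointwise, and a fine enough $T_{\tau\mu\eta}(\Sigma)$ gives (i) and (ii). If $J=0$ and $b=0$, then $G$ is constant, by the computation of $J(\nu,0)$ in the proof of Corollary~\ref{cor0}. The monotone map $\hat y[k]=g_0Q_\mu(u[k])$ then gives (i) and (ii).

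Finally, let $J=0$ and $b>0$. By \eqref{minp},
\[
\psi(\zeta):=\log\sigma\big(G(1/\zeta)\big)=\min_{p\in\mathcal D}\log|1+pG(1/\zeta)|
\]
on a neighborhood of the closed unit disc. This is a continuous minimum of harmonic functions, so it is superharmonic. Its mean $J_r$ over $|\zeta|=r$ is therefore concave in $\log r$ \cite[Sec.~2.6]{Ransford}. We have $J_1=0$. Since $\re p\ge b$ on $\mathcal D$, we also have $\lim_{r\to0}J_r=\psi(0)\ge\log(1+bg_0)>0$. Concavity gives $J_r>0$ for $0<r<1$.

Now $J_r$ is the integral \eqref{J} for $G(z/r)$. This transfer function satisfies Assumption~\ref{spr} and tends to $G$ in $\|\cdot\|_1$ as $r\uparrow1$. Choose $r$ with $\|G(z/r)-G\|_1\le\epsilon/2$ and implement $G(z/r)$ with error $\epsilon/2$. This gives (i) and (ii) for $G$. \hfill$\Box$

\section{Proof of Proposition \ref{harm}}\label{app:harm}

Let $\tilde H=\sum_{i=0}^nh_iz^{-i}$ and $R=\re\tilde H-\rho$. For large $n$ we have $\re\tilde H>0$, $\|1/\tilde H-G\|_1\le\epsilon/2$ and $h_0\M[1/R]<1$. Write $1/R=\sum_{i\in\Z}s_iz^{-i}$, and choose $\ell$ with
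\[
\chi:=h_0\Big(s_0+\sum_{|i|\ge\ell}|s_i|\Big)<1 .
\]
Choose $\lambda\in(0,1)$ with $2\ell\lambda h_0\le(1-\chi)\min R$. Put $\mu_k=\mu\lambda^{(k\bmod\ell)}$ and
\[
\hat y[k]=Q_{\mu_k}\Big(h_0^{-1}\big(u[k]-\textstyle\sum_{i=1}^nh_i\hat y[k-i]\big)\Big).
\]
Then $|u[k]-(\tilde H\hat y)[k]|\le h_0\mu_k/2$. Since $1/\tilde H$ is a causal filter, the uniform error is at most $\epsilon$ for small $\mu$. The outputs are bounded and lie on finitely many grids. The state consists of the last $n$ outputs and $k\bmod\ell$, so the implementation is finite.

Let $v=\Delta\hat y$ on $[0,N)$, extended by zero. Then $v[k]\in\mu_k\Z$ and
\begin{equation}\label{hm}
\sum_{k<N}w(\Delta u,v)\ge\langle Rv,v\rangle-h_0\sum_k\mu_k|v[k]| .
\end{equation}
Let $I$ be the set of times $k$ with $v[k]\ne0$ for which no $l$ satisfies $|l-k|<\ell$, $v[l]\ne0$ and $\mu_l>\mu_k$. Distinct times less than $\ell$ apart have different steps, so the elements of $I$ are at least $\ell$ apart.

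Let $v_I$ be the restriction of $v$ to $I$. The spacing of $I$ gives $h_0\langle R^{-1}v_I,v_I\rangle\le\chi\|v_I\|^2$. The Cauchy--Schwarz inequality gives $\|v_I\|^4=\langle v_I,v\rangle^2\le\langle R^{-1}v_I,v_I\rangle\langle Rv,v\rangle$. Hence
\[
h_0\sum_{k\in I}\mu_k|v[k]|\le h_0\|v_I\|^2\le\chi\langle Rv,v\rangle .
\]
If $k\notin I$ and $v[k]\ne0$, then $\mu_k\le\lambda\mu_l\le\lambda|v[l]|$ for some $l$ with $|l-k|<\ell$. Therefore
\[
h_0\sum_{k\notin I}\mu_k|v[k]|\le h_0\lambda\sum_{|l-k|<\ell}|v[l]v[k]|\le2\ell\lambda h_0\|v\|^2\le(1-\chi)\langle Rv,v\rangle .
\]
The right side of \eqref{hm} is thus nonnegative. \hfill$\Box$

\section{Proof of Theorem \ref{closed}}\label{app:closed}

(i) By continuity, $J(-\rho_1,-b)>0$ for some $b\in(0,\nu_1)$. Take the finite implementation of Theorem~\ref{main}(ii) with these indices. Two solutions with the same external inputs satisfy $\Delta u_1=-\Delta\hat y$ and $\Delta y_1=\Delta u$. Adding the inequalities of the plant and the controller shows that $(\nu_1-b)\|\Delta\hat y\|_N^2$ is bounded in $N$. Since $\hat Y$ is finite, $\Delta\hat y$ is eventually zero.

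(ii) Let $(\nu,\rho)=(-\rho_1,-\nu_1)$. A finite implementation is $\mu$-separated for some $\mu>0$. By Theorem~\ref{lower}(ii), the sums in \eqref{inc} are unbounded below over all input pairs and horizons.

View a pair of trajectories as a walk on the finite set $\hat X\times\hat X$, with the bounded weights $w(\Delta u,\Delta\hat y)$. If every reachable cycle had nonnegative weight, deleting cycles would give a uniform lower bound on these sums. So some reachable cycle has negative weight. Reaching it and repeating it gives eventually periodic $u,u',\hat y,\hat y'$ with
\[
s_k:=\sum_{l<k}w(\Delta u[l],\Delta\hat y[l])\to-\infty .
\]
Since $w(\Delta u,0)\ge0$, the outputs differ somewhere on the cycle, and hence infinitely often.

We now fit a plant to this pair, using a time-varying interpolation in the manner of converse small-gain theorems \cite{Shamma}. Define the wave variables
\[
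\phi_{\rm in}=\frac{\kappa y_1}{2\sqrt{\nu_1}},\qquad \phi_{\rm out}=\frac{y_1-2\nu_1u_1}{2\sqrt{\nu_1}},
\]
so that $\phi_{\rm in}^2-\phi_{\rm out}^2=u_1y_1-\nu_1u_1^2-\rho_1y_1^2$. Mark with a star their values at $(u_1,y_1)=(-\Delta\hat y,\Delta u)$, where this expression equals $-w(\Delta u,\Delta\hat y)$. Fix $E>\sup_ks_k$ and put $\xi^*[k]=\sqrt{E-s_k}$. The vectors
\[
v_k=(\xi^*[k],\phi^*_{\rm in}[k])^T,\qquad v_k^+=(\xi^*[k+1],\phi^*_{\rm out}[k])^T
\]
have the same nonzero length. Define a plant with scalar state $\xi$ by
\[
\begin{pmatrix}\xi[k+1]\\ \phi_{\rm out}[k]\end{pmatrix}=\frac{v_k^+v_k^T}{\|v_k\|^2}\begin{pmatrix}\xi[k]\\ \phi_{\rm in}[k]\end{pmatrix}.
\]
The lower right entry of this matrix has modulus less than $1$, because $\xi^*[k]>0$. Since $\kappa\le1$, the second row determines $y_1[k]$ as a linear function of $\xi[k]$ and $u_1[k]$. The matrix has norm $1$, so
\[
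\xi[k+1]^2-\xi[k]^2\le\phi_{\rm in}[k]^2-\phi_{\rm out}[k]^2 .
\]
By linearity the same holds for differences, and the plant belongs to $\mathcal P(\nu_1,\rho_1)$.

Take $r_1=\hat y'$ and $r_2=u'$. One solution of \eqref{loop} has $\xi=u_1=y_1=0$ and controller trajectory $(u',\hat y')$. Another has $\xi=\xi^*$, $u_1=-\Delta\hat y$, $y_1=\Delta u$ and controller trajectory $(u,\hat y)$. Since $\xi^*[k]\to\infty$, the proof is complete. \hfill$\Box$

\end{document}
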